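# Asymptotically Exact Sweep Complexity of Fixed-Order Alternating Direction Methods via a Contraction Method That Learns Its Metric

Claude

*Autonomous unpublished manuscript*

**Abstract** Alternating-direction-based contraction methods solve a linearly constrained convex problem with $N$ separable blocks by sweeping through the blocks and then correcting in a metric chosen by the user. Their error after $t$ sweeps is $O(1/t)$, with a constant that depends on this choice. We determine the best constant available to any method that solves the block subproblems in a fixed cyclic order. Only sweeps are counted, the dimension is unrestricted, and the problem and its subproblems are assumed solvable. The error is the objective gap plus $R$ times the constraint violation.

The displacements of the blocks from the start to a solution form a closed polygon. Let $\rho$ be the least Euclidean norm of the vector of semi-axes of an ellipsoid containing this polygon. For every class of problems defined by a bounded set of Gram matrices of the displacements, $t$ times the minimax error tends to $R\sup\rho$. The limit is attained by a contraction method without proximal terms, which learns its metric and needs only the number $\sup\rho$. With no information about the solution, the method reaches a prescribed accuracy $\epsilon$ in $(2+\delta)\rho R/\epsilon+O_\delta(N^2)$ sweeps. Errors in the subproblems do not accumulate.

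**Keywords** Alternating direction method of multipliers · Separable convex optimization · Contraction method · Minimax complexity · Variable metric

## 1 Introduction

The alternating direction method of multipliers (ADMM) [1] is a standard tool in imaging, statistics and conic optimization. With three or more blocks, its direct extension may diverge [2]. Gu, He and Yang [3] showed that even an inexact sweep yields a convergent method once it is followed by a contraction step. That step may use any positive definite matrix $G$, and the constant in their $O(1/t)$ bound depends on $G$ and on the penalty.

This freedom raises two questions. How small can the constant be made, over all metrics, all penalties and all ways of correcting a sweep? Can a method achieve that constant without being told which metric suits the problem?

We answer both questions for solvable convex problems with solvable subproblems, when the order of the blocks is fixed and the dimension is unrestricted. The answer is one geometric quantity $\rho$, defined in (5). For the error (4), which has weight $R$ on infeasibility, we prove the following.

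- If the Gram matrix of the block displacements is known, then the minimax error after $t\ge2$ sweeps lies between $\rho R/(t+1)$ and $\rho R/(t-1)$.
- If only a bound $\bar\rho\ge\rho$ is known, then the error $(1+o(1))\bar\rho R/t$ is still attainable as $t\to\infty$. Thus a bounded set of Gram matrices, convex or not, is asymptotically exactly as hard as its hardest members.
- If nothing is known about the solution, then accuracy $\epsilon$ is attainable in $(2+\delta)\rho R/\epsilon+O_\delta(N^2)$ sweeps, for any $\delta>0$.

These statements count subproblem solves. The correction behind the last two is expensive, and its arithmetic cost is not counted.

Section 2 reviews earlier work and fixes the model. Two methods are defined in Sect. 3, and Sect. 4 proves the inequalities on which they rest. Their error bounds follow in Sect. 5. Section 6 contains the matching lower bound and the main theorem, and Sect. 7 concludes.

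## 2 Preliminaries

For $N\ge2$, consider

$$\min\Big\{\theta(x):=\sum_{i=1}^N\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^NA_ix_i=b,\quad x\in\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_N\Big\}.\tag{1}$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i$ is closed and convex, and $A_i\in\mathbb R^{m\times n_i}$. We assume that (1) has a solution $x^*$, with value $\theta^*$. Methods of ADMM type access $\theta_i$ through the subproblems

$$\min\Big\{\theta_i(x_i)-\langle\lambda,A_ix_i\rangle+\tfrac12\|A_ix_i-c\|_H^2\ \Big|\ x_i\in\mathcal X_i\Big\},\qquad H\succ0.\tag{2}$$

We assume that these have solutions. This holds, for example, if $\mathcal X_i$ is bounded or $A_i$ has full column rank.

Many convergent ways of combining the subproblems are known. They include contraction steps [3, 4], Gaussian back substitution [5], Jacobi schemes [6] and frugal resolvent splittings [7–9]. Bassett and Barkley [10] select a splitting from a parametrized family by semidefinite programming. These works do not identify the best error over all methods.

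Lower bounds of the right order are known for finite sums with proximal oracles [11] and for first-order methods under linear constraints [12]. Exact constants are known for a single smooth function [13] and a single nonexpansive operator [14]. As for adaptation, the penalty rules of [15] preserve convergence but are not shown to compete with the best penalty. The methods of [16, 17] do compete with the best preconditioner, for smooth minimization. To our knowledge, neither the minimax constant for (1) nor an adaptive method attaining it was previously available.

We use the following model. A *$t$-sweep method* knows $A_i$, $\mathcal X_i$ and an initial split $b=b_1+\dots+b_N$. A starting point $x^0$ provides such a split through $b_i=A_ix_i^0+(b-Ax^0)/N$. The method visits the blocks $1,\dots,N$ in this order, $t$ times. At each visit it chooses $(\lambda,c,H)$. It receives a solution of (2), together with the value and the subdifferential of $\theta_i$ there. Finally it outputs a point of $\mathcal X$.

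All choices may be arbitrary measurable, possibly randomized, functions of the earlier answers. The model includes Jacobi methods and the exact versions of the methods in [3–5].

The *displacement* of a solution $x^*$ is

$$v=(A_ix_i^*-b_i)_{i=1}^N\in\mathcal V:=\Big\{v\in(\mathbb R^m)^N\ \Big|\ \sum_iv_i=0\Big\}.\tag{3}$$

For a given $R>0$, the error of $x\in\mathcal X$ is

$$\operatorname{err}(x):=\theta(x)-\theta^*+R\|Ax-b\|.\tag{4}$$

If (1) has a Lagrange multiplier of norm at most $R/2$, then $\theta(x)-\theta^*\ge-\frac R2\|Ax-b\|$. In that case $\operatorname{err}(x)$ bounds both $|\theta(x)-\theta^*|$ and $\frac R2\|Ax-b\|$.

For $v\in\mathcal V$, put $S_j=v_1+\dots+v_j$, so that $S_0=S_N=0$. All matrix norms below are Frobenius norms. Define

$$\rho(v):=\min\big\{\|Y\|\ \big|\ S_j=c+Yz_j,\ \|z_j\|\le1,\ j=0,\dots,N-1\big\},\tag{5}$$

where the minimum is over $c$, $Y$ and the $z_j$. It is the least norm of the vector of semi-axes of an ellipsoid containing the partial sums. It depends only on the Gram matrix $\Gamma=(\langle v_i,v_j\rangle)$, so we also write $\rho(\Gamma)$.

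This functional of a point set was studied by Nikolov and Tang in differential privacy. We use their dual formula [18, Sect. 2.5].

**Lemma 2.1** *For a probability vector $p=(p_0,\dots,p_{N-1})$, let $\bar S=\sum_jp_jS_j$ and $C(p)=\sum_jp_j(S_j-\bar S)(S_j-\bar S)^T$. Then $\rho(v)=\max_p\operatorname{tr}C(p)^{1/2}$.*

We also need Prékopa's theorem [19].

**Lemma 2.2** *If $f:\mathbb R\times\mathbb R^\nu\to[0,\infty]$ is convex and the integrals are finite, then $s\mapsto\int e^{-f(s,y)}\,dy$ is log-concave.*

Finally, if $\hat w$ is the point of least norm in a closed convex set $\Omega$, for some Euclidean norm $|\cdot|$, then

$$|w|^2\ge|\hat w|^2+|w-\hat w|^2\qquad\forall w\in\Omega.\tag{6}$$

## 3 Two Methods

Both methods use the same sweeps. The first works in a given metric. The second revises the metric in a correction step.

### 3.1 Metrics and Sweeps

Let $\mathcal Q$ be the set of positive definite matrices $Q=(Q_{jl})_{j,l=0}^{N-1}$ with unit diagonal. In the off-diagonal coordinates, it is a bounded open convex set of dimension $\nu=N(N-1)/2$. We write $dQ$ for its uniform probability measure.

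For $\mu\in\mathcal V$, with $\mu_0:=\mu_N$, set

$$\big(|\mu|_Q^*\big)^2:=\sum_{j,l=0}^{N-1}Q_{jl}\langle\mu_j-\mu_{j+1},\mu_l-\mu_{l+1}\rangle.\tag{7}$$

This is a Euclidean norm on $\mathcal V$. Let $|\cdot|_Q$ be its dual norm. If $z_0,\dots,z_{N-1}$ have Gram matrix $Q$ and $z_N=z_0$, then $|\mu|_Q^*=\|\sum_i\mu_i(z_i-z_{i-1})^T\|$. By duality,

$$|v|_Q=\min\{\|Y\|\mid Y(z_i-z_{i-1})=v_i,\ i=1,\dots,N\}.\tag{8}$$

For $\beta>0$ and $w=(v,\lambda)\in\mathcal W:=\mathcal V\times\mathbb R^m$, put

$$|w|_{Q,\beta}^2:=|v|_Q^2+\beta^{-2}\|\lambda\|^2 .$$

These norms take the place of the $G$-norm of [3]. Their essential property is that *the squared dual norm is affine in $Q$*.

Each $Q$ determines a polygon on a unit sphere, as follows. Let $z$ and $r\in(0,1]$ be the center and radius of the smallest ball containing the $z_j$. Then $z=\sum_jp_jz_j$ for a probability vector $p$ supported on boundary points of that ball. Set

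$$q_j=\Big(\frac{z_j-z}{r},\ \sqrt{1-\|z_j-z\|^2/r^2}\Big),\qquad d_i=q_i-q_{i-1}.$$

Then

$$\|q_j\|=1,\qquad q_N=q_0,\qquad d_i\ne0,\qquad\sum_{j=0}^{N-1}p_jq_j=0.\tag{9}$$

Replacing a minimizer $Y$ in (8) by $(rY,0)$ shows that

$$\text{for each }v\in\mathcal V\text{ there is }Y\text{ with }Yd_i=v_i\text{ for all }i\text{ and }\|Y\|\le|v|_Q.\tag{10}$$

Write $\pi_i=p_0+\dots+p_{i-1}$, so that $\pi_0=0$ and $\pi_N=1$.

**The procedure** $\operatorname{Run}(w,Q,\beta,L)$. Let $w=(u,\lambda)\in\mathcal W$, and let $L\ge1$ be an integer. Start from the matrix $Y=0$. In each sweep $s=0,\dots,L$, do the following for $i=1,\dots,N$.

1. If $s=0$, replace $Y$ by $(\pi_{i-1}/\pi_i)Y$, where $0/0:=0$.
2. With $c=b_i+u_i+Yd_i$, compute
$$\tilde x_i^s\approx\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-\langle\lambda,A_ix_i\rangle+\frac{\beta}{\|d_i\|^2}\|A_ix_i-c\|^2\Big\},\qquad\tilde\lambda_i^s=\lambda-\frac{2\beta}{\|d_i\|^2}(A_i\tilde x_i^s-c).$$
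3. Replace $Y$ by $Y-\beta^{-1}(\tilde\lambda_i^s-\lambda)d_i^T$.

As in [3], the subproblems have no proximal terms. We use an absolute tolerance $\sigma\ge0$ in place of the relative criterion of [3]. We require $\tilde x_i^s\in\mathcal X_i$ and

$$\theta_i(x_i)-\theta_i(\tilde x_i^s)-\langle\tilde\lambda_i^s,A_i(x_i-\tilde x_i^s)\rangle\ge-\sigma/N\qquad\forall x_i\in\mathcal X_i.\tag{11}$$

Exact solutions satisfy (11) with $\sigma=0$.

Define the weights $\omega_i^0=\pi_i/L$, $\omega_i^L=(1-\pi_i)/L$, and $\omega_i^s=1/L$ for $0<s<L$. For each $i$ they sum to one. The procedure returns

$$\bar x_i=\sum_s\omega_i^s\tilde x_i^s,\qquad\bar\theta=\sum_{s,i}\omega_i^s\theta_i(\tilde x_i^s)\ge\theta(\bar x),$$

and the function

$$\ell(v',\lambda')=\sum_{s,i}\omega_i^s\big\langle\tilde\lambda_i^s-\lambda',\,A_i\tilde x_i^s-b_i-v_i'\big\rangle .$$

This function is affine on $\mathcal W$, because its bilinear part $\langle\lambda',\sum_iv_i'\rangle$ vanishes.

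The sweeps with $s\ge1$ are unrelaxed resolvent splittings of the kind studied in [7–10]. For $N=2$ they are Peaceman–Rachford steps. The fractional weights in the first and last sweeps remove a cross term, which is what makes the constant sharp.

**Method I.** Given $Q$, $\beta$ and $t\ge2$, output the point $\bar x$ of $\operatorname{Run}(0,Q,\beta,t-1)$.

### 3.2 The Correction Step

Fix a target $\epsilon>0$, an integer $L\ge1$ and a nonincreasing sequence $\beta_k>0$. Put

$$\gamma=1+\frac1L,\qquad\varphi=\frac1{(14L)^2},\qquad\tau_k=\frac{2L\epsilon}{\varphi^2\beta_k}.\tag{12}$$

**Method II.** Set $\Omega_0=\mathcal W$. For $k=1,2,\dots$, do the following.

1. For $Q\in\mathcal Q$, let $w_k(Q)$ minimize $|w|_{Q,\beta_k}^2$ over $\Omega_{k-1}$, and let $F_k(Q)$ be the minimum. Let $Q_k$ and $w^k$ be the means of $Q$ and $w_k(Q)$ under the probability density proportional to $e^{-F_k(Q)/\tau_k}$.
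2. Obtain $\bar x^k$, $\bar\theta_k$ and $\ell_k$ from $\operatorname{Run}(w^k,Q_k,\beta_k,L)$.
3. Set $\Omega_k=\{w\in\Omega_{k-1}\mid\ell_k(w)\ge\epsilon\}$. Stop if this set is empty.

The output after $K$ iterations is $x^K=\sum_{k\le K}\alpha_k\bar x^k$, where the probability vector $\alpha$ minimizes

$$\sum_k\alpha_k\bar\theta_k+R\Big\|\sum_k\alpha_k(A\bar x^k-b)\Big\|.\tag{13}$$

After a stop, the output remains unchanged.

The means in Step 1 exist. Indeed, $w_k(Q)$ is continuous in $Q$, and $\|w_k(Q)\|^2$ is bounded by a constant multiple of $F_k(Q)$ because $\mathcal Q$ is bounded. Also $Q_k\in\mathcal Q$, since $\mathcal Q$ is open and convex.

Several ingredients are classical: projection of the starting point onto an intersection of cuts [20], exponential weights [21], and recovery of a solution from cuts by duality [22]. The new point is that averaging the projections over all metrics loses asymptotically nothing against the best metric.

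## 4 Rationale of the Two Methods

We first show that a run produces a valid cut that lies far from its starting point.

**Lemma 4.1** *The output of $\operatorname{Run}(w,Q,\beta,L)$ satisfies*

$$\ell(w')\le\frac{\beta}{2L}|w'-w|_{Q,\beta}^2\qquad\forall w'\in\mathcal W.\tag{14}$$

*If $v$ is the displacement of a solution, then*

$$\bar\theta-\theta^*-\langle\lambda',A\bar x-b\rangle\le\ell(v,\lambda')+\sigma\qquad\forall\lambda'\in\mathbb R^m.\tag{15}$$

*Proof* Inequality (15) is the sum of (11) at $x_i=x_i^*$ with the weights $\omega_i^s$.

For (14), let $w'=(v',\lambda')$. By (10), choose $Y'$ with $Y'd_i=v_i'-u_i$ and $\|Y'\|\le|v'-u|_Q$. Define

$$Z_j(Y)=Y-Y'+\beta^{-1}(\lambda'-\lambda)q_j^T,\qquad\Phi_j(Y)=\frac\beta2\|Z_j(Y)\|^2.$$

Note that $\Phi_N=\Phi_0$. Let $Y$ and $Y^+$ be the states before and after Step 3 for block $i$ in sweep $s$. Then

$$Z_{i-1}(Y)-Z_i(Y^+)=\beta^{-1}(\tilde\lambda_i^s-\lambda')d_i^T.$$

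Steps 2 and 3 give $\frac12(Y+Y^+)d_i=A_i\tilde x_i^s-b_i-u_i$. By (9), $\langle q_{i-1}+q_i,d_i\rangle=0$. Hence

$$\tfrac12\big(Z_{i-1}(Y)+Z_i(Y^+)\big)d_i=A_i\tilde x_i^s-b_i-v_i'.$$

The last two displays yield

$$T_i^s:=\langle\tilde\lambda_i^s-\lambda',A_i\tilde x_i^s-b_i-v_i'\rangle=\Phi_{i-1}(Y)-\Phi_i(Y^+).\tag{16}$$

Let $Y_i$ be the state after block $i$ in sweep $0$, with $Y_0=0$. By Step 1 and the convexity of $\Phi_{i-1}$,

$$\pi_iT_i^0\le\pi_{i-1}\Phi_{i-1}(Y_{i-1})+p_{i-1}\Phi_{i-1}(0)-\pi_i\Phi_i(Y_i).$$

So sweep $0$ contributes at most $\sum_jp_j\Phi_j(0)-\Phi_0(Y_N)$ to $L\ell(w')$.

In the remaining sweeps, the numbers $L\omega_i^s$ lie in $[0,1]$ and are nonincreasing in the order of execution. Since $\Phi_j\ge0$, summation by parts in (16) bounds their contribution by $\Phi_0(Y_N)$. Using (9), we conclude that

$$L\ell(w')\le\sum_jp_j\Phi_j(0)=\frac\beta2\|Y'\|^2+\frac1{2\beta}\|\lambda'-\lambda\|^2.$$

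This proves (14). □

Next we bound from below the measure of the nearly optimal metrics.

**Lemma 4.2** *For $v\in\mathcal V$ and $\gamma>1$, the set $\{Q\in\mathcal Q\mid|v|_Q^2\le\gamma\rho(v)^2\}$ has measure at least $(1-1/\gamma)^\nu$.*

*Proof* Take a minimizer in (5). Append one coordinate to the $z_j$ to make them unit vectors, and append a zero column to $Y$. Let $Q^\circ$ be the resulting Gram matrix, which may be singular, and put $z_N=z_0$. For $\mu\in\mathcal V$,

$$\langle\mu,v\rangle=\Big\langle\sum_i\mu_i(z_i-z_{i-1})^T,Y\Big\rangle\le\rho(v)\,|\mu|_{Q^\circ}^*.$$

Every $Q$ in $\gamma^{-1}Q^\circ+(1-\gamma^{-1})\mathcal Q\subseteq\mathcal Q$ satisfies $\gamma Q\succeq Q^\circ$. By (7), $|\mu|_{Q^\circ}^*\le\sqrt\gamma\,|\mu|_Q^*$, and so $|v|_Q\le\sqrt\gamma\,\rho(v)$. This homothetic copy of $\mathcal Q$ has the stated measure. □

We measure the progress of Method II by the soft minimum

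$$\mathcal M_\tau(F):=-\tau\ln\int_{\mathcal Q}e^{-F(Q)/\tau}\,dQ.$$

It is nondecreasing in $F$. By the monotonicity of power means, it is also nondecreasing in $\tau$.

In a single metric, (6) shows that a cut at distance $h$ from the least-norm point raises the least squared norm by $h^2$. The next theorem shows that the soft minimum over all metrics rises by almost the same amount.

**Theorem 4.1** *Let $\beta,\tau>0$ and $0<\varphi\le1/4$. Let $\Omega^+\subseteq\Omega\subseteq\mathcal W$ be nonempty, closed and convex. Denote by $F(Q)$ and $F^+(Q)$ the minima of $|w|_{Q,\beta}^2$ over $\Omega$ and $\Omega^+$, and by $w(Q)$ the minimizer over $\Omega$. Let $\bar Q$ and $\bar w$ be the means of $Q$ and $w(Q)$ under the density proportional to $e^{-F/\tau}$. If*

$$|w-\bar w|_{\bar Q,\beta}^2\ge\varphi^2\tau\qquad\forall w\in\Omega^+,$$

*then*

$$\mathcal M_\tau(F^+)\ge\mathcal M_\tau(F)+\frac{\varphi^2\tau}{1+14\sqrt\varphi}.$$

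*Proof* After scaling both sets by $\tau^{-1/2}$, we may assume $\tau=1$. The symbols $\mathbb E$ and $\mathbb P$ refer to the density in the statement.

*Step 1: reduction to a moment bound.* By separation, there is a vector $g$ of dual $(\bar Q,\beta)$-norm one such that

$$l(w):=\langle g,w-\bar w\rangle+\varphi\le0\qquad\forall w\in\Omega^+.$$

Let $a=a(Q)>0$ be the dual $(Q,\beta)$-norm of $g$. Since $a^2$ is affine in $Q$, we have $\mathbb Ea^2=1$. Put $X=l(w(Q))$, so that $\mathbb EX=\varphi$. By (6),

$$|w|_{Q,\beta}^2\ge F(Q)+(l(w)-X)^2/a^2\qquad\forall w\in\Omega.\tag{17}$$

In particular $F^+\ge F+X_+^2/a^2$, where $X_+=\max\{X,0\}$. With $\Delta:=\mathbb E(1-e^{-X_+^2/a^2})$, we obtain

$$\mathcal M_1(F^+)-\mathcal M_1(F)\ge-\ln(1-\Delta)\ge\Delta.$$

If $\Delta\ge1/16$, the theorem follows because $\varphi^2\le1/16$. Assume from now on that $\Delta<1/16$. The inequality $1-e^{-y}\ge y/(1+y)$ and the Cauchy–Schwarz inequality give

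$$\Delta\ge\mathbb E\frac{X_+^2}{a^2+X_+^2}\ge\frac{(\mathbb EX_+)^2}{1+\mathbb EX_+^2}.\tag{18}$$

It remains to rule out a heavy upper tail of $X$.

*Step 2: a log-concave majorant of the tail.* Define

$$f(s,Q)=\inf\{|w|_{Q,\beta}^2\mid w\in\Omega,\ l(w)\ge s\},\qquad\psi(s)=\frac{\int e^{-f(s,Q)}\,dQ}{\int e^{-F(Q)}\,dQ}.$$

The identity $|w|_{Q,\beta}^2=\sup_h\{2\langle h,w\rangle-(|h|_{Q,\beta}^*)^2\}$ expresses the squared norm as a supremum of affine functions of $(w,Q)$. It is therefore jointly convex, and so $f$ is jointly convex. By Lemma 2.2, $\psi$ is log-concave. It is also nonincreasing.

Since $f(s,Q)=F(Q)$ whenever $X\ge s$, we have

$$\psi(s)\ge\chi(s):=\mathbb P(X\ge s).$$

We now argue as for Grünbaum's inequality [23, 24]. For $y\in[0,1]$ we have $\mathbb P(\chi(X)\le y)\le y$, and hence $\mathbb E\ln\chi(X)\ge-1$. Jensen's inequality gives

$$\ln\psi(0)\ge\ln\psi(\mathbb EX)\ge\mathbb E\ln\psi(X)\ge-1.\tag{19}$$

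*Step 3: decay of the majorant.* For $y,z\ge0$ with $y+z>0$,

$$e^{-y^2}+e^{-z^2}\le\frac1{1+y^2}+\frac1{1+z^2}\le1+\frac1{(1+y^2)(1+z^2)}\le1+\frac1{(y+z)^2}.$$

For $s>0$, apply this with $y=(s-X_+)_+/a$ and $z=X_+/a$, so that $y+z\ge s/a$. Together with (17), it gives

$$\psi(s)\le\mathbb Ee^{-(s-X_+)_+^2/a^2}\le\Delta+s^{-2}.$$

Thus $\psi(4)\le1/8<e^{-2}$. By (19) and the concavity of $\ln\psi$, it follows that $\psi(s)\le e^{-1-s/4}$ for $s\ge4$. Therefore

$$\mathbb EX_+^3\le64+\int_4^\infty3s^2e^{-1-s/4}\,ds=64+960e^{-2}<14^2.$$

Put $y=\mathbb EX_+\ge\varphi$. The Cauchy–Schwarz inequality gives $\mathbb EX_+^2\le14\sqrt y$. By (18), $\Delta\ge y^2/(1+14\sqrt y)$. The right-hand side increases with $y$, which completes the proof. □

## 5 Convergence

In this section $v$ is the displacement of any solution of (1), and the subproblems are solved to the tolerance (11).

**Theorem 5.1** *For $t\ge2$, the output of Method I satisfies*

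$$\operatorname{err}(\bar x)\le\frac{\beta|v|_Q^2+R^2/\beta}{2(t-1)}+\sigma.$$

*Proof* Combine (14) and (15) with $w=0$ and $L=t-1$, and maximize over $\|\lambda'\|\le R$. □

By Lemma 4.2, a suitable $Q$ brings $|v|_Q$ down to $\rho(v)$, up to a factor arbitrarily close to one. That $Q$ depends on the unknown $v$. Method II removes this dependence.

**Theorem 5.2** *Let $C_0=4\cdot10^5$ and $\gamma=1+1/L$. Give Method II a budget of $t$ sweeps, that is, $K=\lfloor t/(L+1)\rfloor$ iterations. Then $\operatorname{err}(x^K)\le\epsilon+\sigma$ in each of the following cases.*

(i) *A number $\bar\rho>0$ with $\bar\rho\ge\rho(v)$ is given, $\beta_k=R/\bar\rho$, and*
$$t\ge\gamma^3\,\frac{\bar\rho R}{\epsilon}+C_0L^6N^2.$$

(ii) *No information on $v$ is given, $\beta_k=2\gamma R^2/(L\epsilon k)$, and*
$$t\ge2\gamma^3\,\frac{\rho(v)R}{\epsilon}+C_0L^6N^2.$$

*Proof* Suppose that $\operatorname{err}(x^K)>\epsilon+\sigma$. Then the minimum of (13) exceeds $\theta^*+\epsilon+\sigma$. By the minimax theorem, there is $\lambda^\circ$ with $\|\lambda^\circ\|\le R$ such that

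$$\bar\theta_k-\theta^*-\langle\lambda^\circ,A\bar x^k-b\rangle>\epsilon+\sigma$$

for every executed iteration $k\le K$. By (15), the point $(v,\lambda^\circ)$ lies in all the corresponding sets $\Omega_k$. In particular, the method has not stopped.

Let $F_k^+(Q)$ be the minimum of $|w|_{Q,\beta_k}^2$ over $\Omega_k$. By (14) and (12), every $w\in\Omega_k$ satisfies

$$|w-w^k|_{Q_k,\beta_k}^2\ge2L\epsilon/\beta_k=\varphi^2\tau_k.$$

Since $1+14\sqrt\varphi=\gamma$, Theorem 4.1 gives

$$\mathcal M_{\tau_k}(F_k^+)\ge\mathcal M_{\tau_k}(F_k)+\frac{2L\epsilon}{\gamma\beta_k}.$$

Because $\beta_k$ is nonincreasing, we have $F_{k+1}\ge F_k^+$ and $\tau_{k+1}\ge\tau_k$. Also $F_1=0$. Summing over $k$ yields

$$\mathcal M_{\tau_K}(F_K^+)\ge\frac{2L\epsilon}{\gamma}\sum_{k=1}^K\frac1{\beta_k}.$$

On the other hand, $(v,\lambda^\circ)\in\Omega_K$ gives $F_K^+(Q)\le|v|_Q^2+R^2/\beta_K^2$. Since $1-1/\gamma=1/(L+1)$, Lemma 4.2 implies

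$$\mathcal M_{\tau_K}(F_K^+)\le\gamma\rho(v)^2+\frac{R^2}{\beta_K^2}+\tau_K\nu\ln(L+1).$$

With $K_0:=\gamma(14L)^4\nu\ln(L+1)$, the two estimates combine to

$$\frac{2L\epsilon}{\gamma}\Big(\sum_{k=1}^K\frac1{\beta_k}-\frac{K_0}{\beta_K}\Big)\le\gamma\rho(v)^2+\frac{R^2}{\beta_K^2}.\tag{20}$$

In case (i), (20) gives $K\le K_0+\gamma^2\bar\rho R/(L\epsilon)$.

In case (ii), it gives $K^2-4K_0K\le4\gamma^3\big(\rho(v)R/(L\epsilon)\big)^2$. Hence $K\le4K_0+2\gamma^{3/2}\rho(v)R/(L\epsilon)$.

Finally, $t<(L+1)(K+1)$, $L+1=\gamma L$, and $(L+1)(4K_0+1)\le C_0L^6N^2$. In both cases this contradicts the assumed lower bound on $t$. □

## 6 Complexity

Let $\mathcal K$ be a nonempty bounded set of positive semidefinite $N\times N$ matrices with zero row sums. Consider all problems (1), of any dimensions and satisfying the assumptions of Sect. 2, that have a solution whose displacement has its Gram matrix in $\mathcal K$. Let $\mathcal E_t(\mathcal K)$ be the infimum, over $t$-sweep methods, of the worst expected error on these problems.

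The proof of the lower bound hides a chain of coordinates by a random rotation, as in [11]. The particular chain comes from the dual formula in Lemma 2.1.

**Lemma 6.1** *For every $\Gamma\in\mathcal K$ with $\Gamma\ne0$ and every $t\ge1$, we have $\mathcal E_t(\mathcal K)\ge\rho(\Gamma)R/(t+1)$.*

*Proof* Let $v$ have Gram matrix $\Gamma$, and let $V=\operatorname{span}\{v_i\}$. Fix a strictly positive probability vector $p$. Then $C=C(p)$ is positive definite on $V$.

*Step 1: the instance.* Define $J:V\to\mathbb R^N$ by

$$(Jy)_j=\sqrt{p_{j-1}}\,\langle S_{j-1}-\bar S,C^{-1/2}y\rangle,\qquad j=1,\dots,N.$$

This is an isometry, and its range is orthogonal to $\sqrt p=(\sqrt{p_0},\dots,\sqrt{p_{N-1}})$. Let $T=(t+1)N$. Concatenating $t+1$ copies, define vectors in $\mathbb R^T$ by

$$y_i=\frac{(Jv_i,\dots,Jv_i)}{\sqrt{t+1}},\qquad a=\frac{R\,(\sqrt p,\dots,\sqrt p)}{\sqrt{t+1}}.$$

The $y_i$ have Gram matrix $\Gamma$ and sum to zero, and $\|a\|=R$.

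Let $a_{i,0}$ be the vector that agrees with $a$ on the coordinates $1,\dots,i$ and vanishes elsewhere. For $s=1,\dots,t$, define $a_{i,s}$ in the same way with the coordinates $i+(s-1)N+1,\dots,i+sN$. Each of the latter ranges is a full period, so

$$\langle a_{i,s},y_i\rangle=0\qquad(s\ge1).\tag{21}$$

Moreover, $\sum_{i\ge j}v_i=-S_{j-1}$ gives

$$-\sum_i\langle a_{i,0},y_i\rangle=\frac R{t+1}\sum_{j=0}^{N-1}p_j\langle S_j-\bar S,C^{-1/2}S_j\rangle=\frac{R\operatorname{tr}C^{1/2}}{t+1}.\tag{22}$$

Fix $\eta>0$ and $m>T$. Let $U$ be a uniformly random $m\times T$ matrix with orthonormal columns $U_j$. Take $A_i=I$ and $b_i=0$, and let $\mathcal X_i$ be the ball of radius $B=\max_j\|v_j\|$ about the origin. Put

$$\theta_i(x_i)=\sum_{s=0}^t\big(\langle a_{i,s},U^Tx_i-y_i\rangle-\eta\big)_+.\tag{23}$$

The point $x_i^*=Uy_i$ is feasible and has value zero, so it is optimal. The problem therefore belongs to the class, and $\operatorname{err}\ge0$ on $\mathcal X$.

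*Step 2: each subproblem reveals one column.* Fix a method. Consider an auxiliary execution in which the $k$th visit to block $i$ is answered using only the terms $s\le k-1$ of (23). This visit is query number $l=i+(k-1)N$, and the retained terms involve only $U_1,\dots,U_l$.

By induction, the $l$th answer $x^{(l)}$ depends only on these columns and on the method's random choices. Likewise, the output $\bar x$ depends on $U$ only through $U_1,\dots,U_{tN}$.

Given $U_1,\dots,U_l$, each later column is uniform on the unit sphere of their orthogonal complement. Thus $\mathbb E\langle U_j,x^{(l)}\rangle^2\le B^2/(m-T)$ for $j>l$. The same bound holds for $\bar x_i$ when $j>tN$. By Chebyshev's inequality and a union bound, the event

$$|\langle U_j,x^{(l)}\rangle|<\frac\eta{\|a\|_1}\ \ (l\le tN,\ j>l),\qquad|\langle U_j,\bar x_i\rangle|<\frac\eta{\|a\|_1}\ \ (i\le N,\ j>tN)\tag{24}$$

has probability tending to one as $m\to\infty$.

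On this event, (21) shows that the omitted terms vanish in a neighborhood of each answer. These terms are nonnegative, so each answer also solves the true subproblem, whose solution is unique. The values and subdifferentials agree as well. Hence the true and auxiliary executions coincide on (24).

*Step 3: the error.* The vectors $a_{i,0},\dots,a_{i,t}$ sum to $a$ on the first $i+tN$ coordinates and vanish on the others. On (24), it follows from (21) that

$$\theta_i(\bar x_i)\ge\langle Ua,\bar x_i\rangle-\langle a_{i,0},y_i\rangle-(t+2)\eta.$$

Sum over $i$, and use (22) and $\|Ua\|=R$. This gives

$$\operatorname{err}(\bar x)\ge\frac{R\operatorname{tr}C^{1/2}}{t+1}-N(t+2)\eta.$$

The worst expected error of the method is at least its average over $U$. Let $m\to\infty$ and then $\eta\to0$. Taking the supremum over positive $p$ and applying Lemma 2.1 finishes the proof. □

We can now state the main result.

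**Theorem 6.1** *Let $\bar\rho=\sup_{\Gamma\in\mathcal K}\rho(\Gamma)>0$. For all integers $L\ge1$ and $t>C_0L^6N^2$,*

$$\frac{\bar\rho R}{t+1}\le\mathcal E_t(\mathcal K)\le\Big(1+\frac1L\Big)^3\frac{\bar\rho R}{t-C_0L^6N^2}.$$

*In particular,*

$$\lim_{t\to\infty}t\,\mathcal E_t(\mathcal K)=R\sup_{\Gamma\in\mathcal K}\rho(\Gamma).$$

*If $\mathcal K$ consists of one matrix, then for every $t\ge2$,*

$$\frac{\bar\rho R}{t+1}\le\mathcal E_t(\mathcal K)\le\frac{\bar\rho R}{t-1}.$$

*Proof* The lower bounds follow from Lemma 6.1. The first upper bound is Theorem 5.2(i) with $\sigma=0$ and with $\epsilon$ equal to that bound. Letting $t\to\infty$ and then $L\to\infty$ gives the limit.

By (8), $|v|_Q$ depends on $v$ only through $\Gamma$. If $\Gamma$ is known, Lemma 4.2 provides, for any $\gamma>1$, a matrix $Q$ with $|v|_Q^2\le\gamma\bar\rho^2$. Apply Theorem 5.1 with $\beta=R/\bar\rho$ and $\sigma=0$, and let $\gamma\to1$. □

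The instances (23) have the multiplier zero. So the theorem is unchanged if the class is restricted to problems that have a multiplier of norm at most $R/2$.

The theorem reduces complexity questions to geometry. We give three examples.

**Corollary 6.1** *Let $D>0$. The limit of $t\,\mathcal E_t$ is as follows.*

(i) *For the class $\sum_i\|v_i\|^2\le D^2$, it equals $RD\sqrt{(N^2-1)/(12N)}$.*

(ii) *For the class $\sum_i\|v_i\|\le D$, it lies between $RD/4$ and $RD/2$.*

(iii) *For the class in which the $v_i$ span at most $r$ dimensions and $\max_j\|S_j\|\le D$, where $1\le r\le N-2$, it equals $RD\sqrt r$.*

*Proof* (i) Put $\kappa^2=(N^2-1)/(12N)$. For $0\le j<N$ and $1\le i\le N$, let

$$Z_{ji}=\frac{N-1}{2N}-\frac{(j-i)\bmod N}{N}.$$

The rows and columns of $Z$ sum to zero, and each row has norm $\kappa$. Also $S_j-\sum_iZ_{ji}v_i$ does not depend on $j$. Taking $Y=\kappa(v_1,\dots,v_N)$ in (5) gives $\rho\le\kappa D$.

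For equality, let $\Sigma=Z^TZ/N$, which has trace $\kappa^2$. Let the $v_i$ be the columns of $(D/\kappa)\Sigma^{1/2}$. They sum to zero, and $\sum_i\|v_i\|^2=D^2$. With uniform $p$ we get $C=(D/\kappa)^2\Sigma^2$, so $\operatorname{tr}C^{1/2}=\kappa D$.

(ii) We have $S_j=\frac12\big(\sum_{i\le j}v_i-\sum_{i>j}v_i\big)$. Omit the zero vectors and put $\alpha_i=\|v_i\|/D$. In (5), let $Y$ have the columns $v_i/(2\sqrt{\alpha_i})$, and let $z_j$ have the entries $\pm\sqrt{\alpha_i}$. This gives $\rho\le D/2$. For the lower bound, take $v_1=-v_2$ of norm $D/2$, all other $v_i=0$, and $p_0=p_1=\frac12$.

(iii) An $r$-dimensional ball of radius $D$ gives $\rho\le D\sqrt r$. For equality, let $S_1,\dots,S_{r+1}$ be a regular simplex inscribed in that ball, and let the other $S_j$ be zero. The uniform distribution on the simplex has $C=(D^2/r)I_r$. □

In (ii) and (iii), the constant does not grow with the number of blocks. Example (iii) also shows why the metric has to be learned: for every fixed $Q$, the bound of Theorem 5.1 loses a factor of order $\sqrt N$ on this class, already for $r=1$.

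To see this, fix a unit vector $e$. Let $S_j=Ds_je$, where $s_0=0$ and the other $s_j$ are independent random signs. Let $\bar s$ be the mean of $s_0,\dots,s_{N-1}$, and choose $\mu\in\mathcal V$ with $\mu_j-\mu_{j+1}=(s_j-\bar s)e$. Then

$$\mathbb E\langle\mu,v\rangle=D(N-1)^2/N,\qquad\mathbb E\big(|\mu|_Q^*\big)^2\le N.$$

Hence some member of the class has $|v|_Q\ge D\sqrt N/4$, although $\rho(v)\le D$.

## 7 Conclusions

The contraction framework of [3] leaves the metric free. For methods that visit the blocks in a fixed cyclic order, in unrestricted dimension, we have determined what this freedom can achieve. The leading term of the minimax error is $\rho R/t$, where $\rho$ is the size of the smallest ellipsoid around the partial sums of the block displacements.

A single contraction method without proximal terms attains this term asymptotically from a bound on $\rho$ alone. Given only the target accuracy and $R$, it comes within a factor $2+\delta$. The proof of Theorem 4.1 uses only that the squared dual norms depend affinely on a parameter in a bounded open convex set, so it applies to other families of metrics as well.

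Method II is not proposed as a practical algorithm. Its correction integrates over $N(N-1)/2$ variables, and the additive term in Theorem 5.2 is large. We do not know whether that term must be quadratic in $N$, or whether the factor two in Theorem 5.2(ii) is necessary. Methods that choose the order of the blocks adaptively or at random lie outside the lower bound.
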